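\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\tran}{\mathsf{T}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bias}{\mathrm{bias}_{\beta_X}^{\mathrm{(ME)}}}
\newcommand{\PPC}{\text{Partial }\mathrm{PC}_{+}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The direction of measurement error bias:\\ a proof from one quadratic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an outcome is regressed on several noisy pollutant measurements, the error in each pollutant can bias the coefficients of all the others. Kluger, Lobell and Owen determined the direction of these effects for classical, uncorrelated errors and pollutants with positive partial correlations. Their proof uses the Woodbury identity, a theorem on $M$-matrices and a limiting argument for perfectly measured pollutants. We prove their theorem in full without these tools. The sign of one quadratic form gives both the bound on attenuation and the direction of the cross-pollutant bias, and it treats noisy and perfectly measured pollutants together. The proof is self-contained and involves no induction, series expansion or eigenvalues.
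\end{abstract}

\section{Introduction}\label{sec:intro}

Studies of the effect of air pollution on crops or on health often have to use proxies in place of the true pollutant concentrations. If a single covariate has classical measurement error, its least squares coefficient shrinks towards zero \citep{Carroll2006}. With several error-prone covariates, the measurement error bias (MEB) involves the inverse of a covariance matrix and can point either way.

\citet[Theorem 1]{KLO2023} found a setting in which its direction can be described. Suppose that the errors are classical and uncorrelated, and that the pollutants have positive partial correlations. Then the error in a harmful pollutant attenuates that pollutant's coefficient and can only push the other pollutants' coefficients downward. A harmless pollutant may therefore look harmful.

The main difficulty is a fact about matrices. If the inverse of a positive definite matrix has no positive entries off the diagonal, the same is true after a nonnegative diagonal matrix is added to the original matrix. This is the symmetric case of a classical closure property of inverse $M$-matrices \citep{Johnson1982,JohnsonSmith2011}. \citet[Lemma 3.1 of the arXiv version]{DMS2009} treat the addition of a multiple of the identity using a Neumann series. \citet{KLO2023} use the Woodbury identity to reduce the claim to the nonnegativity of the inverse of an $M$-matrix. That reduction divides by the error variances, so zero variances need a further argument.

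In this paper we work directly with the linear system that defines the bias. We evaluate a positive definite quadratic form at the negative part of one vector. If any coordinate had the wrong sign, that negative part would be nonzero while the value of the form would be at most zero. The device is borrowed. Testing against a negative part is the truncation method for elliptic maximum principles \citep{Stampacchia1965}, and it gives a standard proof that a positive definite $M$-matrix has a nonnegative inverse. Related sign arguments appear in \citet{FiedlerPtak1962}, and the link between maximum principles and inverse $M$-matrices goes back to \citet{ChoquetDeny1956}; see also \citet{DMS2014}. Our contribution is the observation that a single use of this device gives the sign conclusions of the bias theorem, with no reduction beforehand and no limit afterwards.

Section~\ref{sec:setup} describes the regression problem and the bias formula, which is derived in Appendix~\ref{app:formula}. Section~\ref{sec:theory} states the results, which are proved in Appendix~\ref{app:proofs}. Section~\ref{sec:discussion} compares the proof with the alternatives.

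\section{Setup, notation and the bias formula}\label{sec:setup}

We keep the setting and the assumption names of \citet{KLO2023}. The outcome is $Y$, the error-free controls are $Z\in\real^p$, the pollutant concentrations are $X=(X^{(1)},\dots,X^{(d)})$, and their proxies are $W\in\real^d$. All have finite second moments. Every pollutant is placed in $X$, including any that are perfectly measured. Write
\[
A=\cov(Z),\qquad C=\cov(Z,W),\qquad D=\cov(X),
\]
and let $\Sigma$ and $\Sigma_M$ be the covariance matrices of $(Z,X)$ and $(Z,W)$. The target $\beta=(\beta_Z,\beta_X)$ is the slope vector in the population least squares regression of $Y$ on $(Z,X)$. All regressions include an intercept.

The regularity conditions on the $N$ observations are:
\begin{enumerate}
\item[(i)] They are identically distributed, and their sample moments of orders one and two tend in probability to those of $(Y,Z,X,W)$.
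\item[(ii)] The residual of the population regression is uncorrelated with $W-X$.
\item[(iii)] $\Sigma$ and $\Sigma_M$ are positive definite.
\end{enumerate}
The measurement error follows this model:
\begin{quote}
\textit{Classical, Uncorrelated Measurement Error (CUME) Assumption.} The error $E=W-X$ is independent of $(Z,X,Y)$ and has covariance matrix $\Sigma_E=\mathrm{diag}(a_1,\dots,a_d)$, with each $a_j\geq0$.
\end{quote}

Let $\hat\beta_X^{\mathrm{(ME)}}$ be the coefficient of $W$ in the sample least squares regression of $Y$ on $(Z,W)$, and let $\bias$ be the limit in probability of $\hat\beta_X^{\mathrm{(ME)}}-\beta_X$. Define
\[
S=D-C^\tran A^{-1}C.
\]
Under the assumptions above, $S$ is positive definite, $S^{-1}$ is the lower right $d\times d$ block of $\Sigma^{-1}$, and
\begin{equation}\label{eq:system}
(S+\Sigma_E)\,\bias=-\Sigma_E\beta_X.
\end{equation}
These facts are standard. Appendix~\ref{app:formula} obtains all three by eliminating $Z$ from the normal equations.

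\section{Theoretical investigation of the direction of the bias}\label{sec:theory}

To obtain signs from \eqref{eq:system}, we need an assumption on the dependence among the pollutants.
\begin{quote}
\textit{Pairwise $\PPC$ Assumption.} For $j\neq k$, the partial correlation of $X^{(j)}$ and $X^{(k)}$ given the other entries of $(Z,X)$ is nonnegative.
\end{quote}
A partial correlation here is the correlation between two population least squares residuals. \citet{KLO2023} state the assumption with positive partial correlations, although neither their proof nor ours needs strictness. In matrix terms, it says that the off-diagonal entries of $S^{-1}$ are nonpositive (Appendix~\ref{app:formula}).

\subsection{A sign rule for the linear system}

Everything else follows from the next proposition.

\begin{proposition}\label{prop:sign}
Let $S$ be a positive definite matrix whose inverse has nonpositive off-diagonal entries, and let $\Sigma_E=\mathrm{diag}(a_1,\dots,a_d)$ with each $a_k\geq0$. Suppose that $x\in\real^d$ and that $y=(S+\Sigma_E)x$ has nonnegative entries. Then, for every $k$,
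\[
x_k>0\quad\Longrightarrow\quad a_kx_k<y_k.
\]
\end{proposition}

The proof is in Appendix~\ref{app:proofs}.

\subsection{The guarantee for negative MEB}

Letting $y$ be a standard basis vector gives the main theorem.

\begin{theorem}[\citealp{KLO2023}, Theorem 1]\label{thm:main}
Under Conditions (i)--(iii) and the CUME and Pairwise $\PPC$ Assumptions,
\begin{equation}\label{eq:bias}
\bias=-\Omega\Sigma_E\beta_X,\qquad \Omega=\bigl(\Sigma_E+D-C^\tran A^{-1}C\bigr)^{-1}.
\end{equation}
The diagonal entries satisfy $0<\Omega_{jj}\leq 1/a_j$, where $1/0=\infty$, and $\Omega_{kj}\leq0$ whenever $k\neq j$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. It gives the strict bound $a_j\Omega_{jj}<1$, even when some of the error variances vanish.

We can also apply Proposition~\ref{prop:sign} to the bias itself. Suppose that $\beta_{X,j}\leq0$ for every $j$, which \citet{KLO2023} call the \textit{No Benefit Assumption}.

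\begin{corollary}\label{cor:bias}
Add the No Benefit Assumption to the hypotheses of Theorem~\ref{thm:main}. If $[\bias]_j>0$, then $a_j>0$ and $\beta_{X,j}+[\bias]_j<0$.
\end{corollary}

\begin{proof}
By \eqref{eq:system}, Proposition~\ref{prop:sign} applies with $x=\bias$ and $y=-\Sigma_E\beta_X$. It gives $a_j(\beta_{X,j}+x_j)<0$.
\end{proof}

In particular, the MEB cannot be positive for a perfectly measured pollutant ($a_j=0$) or for a null pollutant ($\beta_{X,j}=0$). These two statements are Corollaries 1 and 2 of \citet{KLO2023}.

\section{Discussion}\label{sec:discussion}

The least squares calculations in Appendix~\ref{app:formula} are routine, and any proof of Theorem~\ref{thm:main} needs some form of them. Proofs differ in how they bound the entries of $\Omega$. Citing the closure property of inverse $M$-matrices only moves that work elsewhere, so we compare our argument with the two shortest complete routes that we know.

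The first, taken by \citet{KLO2023}, starts from
\[
\Omega=\Sigma_E^{-1}-\Sigma_E^{-1}\bigl(S^{-1}+\Sigma_E^{-1}\bigr)^{-1}\Sigma_E^{-1}.
\]
It needs this identity, the theorem that $M$-matrices have nonnegative inverses, and an approximation argument when $\Sigma_E$ is singular. The singular case cannot be skipped, since it is the case of perfectly measured pollutants. Our whole sign argument is about as long as a direct proof of the $M$-matrix theorem alone.

The second is the familiar method of rank-one updates. By the Sherman--Morrison formula, adding $a_k$ to the $k$th diagonal entry changes the current inverse $K$ to $K-a_kKe_ke_k^\tran K/(1+a_kK_{kk})$, where $e_k$ is the $k$th standard basis vector. This route avoids the approximation argument. It still needs the update formula, an induction over the pollutants, separate sign checks inside and outside row and column $k$, and a further check for the diagonal bound.

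The proof given here uses no formula for the inverse of a sum and adds all the errors at once. It never divides by an error variance, and it obtains the diagonal and off-diagonal bounds from the same inequality. It also shows where uncorrelated errors matter. They make the $k$th entry of $\Sigma_Ex$ positive only if $x_k$ is positive, and the proof of Proposition~\ref{prop:sign} uses nothing else about $\Sigma_E$. Like the original theorem, our results give no guarantee for correlated errors or for negative partial correlations.

\appendix

\section{Formulas for the MEB and the partial correlations}\label{app:formula}

This appendix verifies the standard facts used above, under Conditions (i)--(iii) and the CUME Assumption.

\subsection{Derivation of the bias formula}

Because $E$ is independent of $(Z,X,Y)$,
\[
\Sigma=\begin{bmatrix}A&C\\ C^\tran&D\end{bmatrix},\qquad
\Sigma_M=\begin{bmatrix}A&C\\ C^\tran&D+\Sigma_E\end{bmatrix},\qquad
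\cov\bigl((Z,W),Y\bigr)=\cov\bigl((Z,X),Y\bigr)=\Sigma\beta.
\]
By (i) and (iii), the fitted slope vector converges in probability to the solution $b$ of the normal equations $\Sigma_Mb=\Sigma\beta$. Equivalently,
\begin{equation}\label{eq:normal}
\Sigma_M(b-\beta)=-\begin{bmatrix}0\\ \Sigma_E\beta_X\end{bmatrix}.
\end{equation}
To eliminate $Z$, let $T=\begin{bmatrix}-C^\tran A^{-1}&I_d\end{bmatrix}$, so that
\[
T\Sigma=\begin{bmatrix}0&S\end{bmatrix}
\qquad\text{and}\qquad
T\Sigma_M=\begin{bmatrix}0&S+\Sigma_E\end{bmatrix}.
\]
Multiplying \eqref{eq:normal} by $T$ gives \eqref{eq:system}. The matrix $S=T\Sigma T^\tran$ is positive definite because $T$ has full row rank. The last $d$ columns of $T=\begin{bmatrix}0&S\end{bmatrix}\Sigma^{-1}$ read $I_d=SK$, where $K$ is the lower right block of $\Sigma^{-1}$. Thus $K=S^{-1}$.

\subsection{Signs of the partial correlations}

For $j\neq k$, the partial correlation of $X^{(j)}$ and $X^{(k)}$ equals $-K_{jk}/\sqrt{K_{jj}K_{kk}}$ \citep[Chapter 5]{Lauritzen1996}, so the Pairwise $\PPC$ Assumption gives $K_{jk}\leq0$.

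For completeness, here is a direct check of that sign. Let $R_j$ and $R_k$ be the residuals of $X^{(j)}$ and $X^{(k)}$ on the other $p+d-2$ covariates, and let $V$ be entry $p+j$ of $\Sigma^{-1}(Z,X)$. Then $V$ is uncorrelated with every entry of $(Z,X)$ except $X^{(j)}$, and hence with $R_k$. Also, $V-K_{jj}R_j-K_{jk}R_k$ is an affine function of those $p+d-2$ covariates, so it too is uncorrelated with $R_k$. Therefore $K_{jk}\var(R_k)=-K_{jj}\cov(R_j,R_k)$, where $\var(R_k)$ and $K_{jj}$ are positive by (iii).

\section{Proofs of Proposition \ref{prop:sign} and Theorem \ref{thm:main}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Put $K=S^{-1}$ and $u=Sx$, so that $Ku=x$ and $u_k=y_k-a_kx_k$. We must show that the set $J=\{k: u_k\leq0<x_k\}$ is empty.

Define $v$ by $v_k=\min(u_k,0)$. If $u_k<0$, then $a_kx_k>y_k\geq0$ and so $x_k>0$. Hence $v$ vanishes outside $J$. For $k\in J$ we have $v_k=u_k$, and therefore
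\begin{equation}\label{eq:key}
(Kv)_k=x_k+\sum_{\ell\neq k}K_{k\ell}\,(v_\ell-u_\ell)\geq x_k>0,
\end{equation}
because both factors in each summand are nonpositive. It follows that $v^\tran Kv=\sum_{k\in J}v_k(Kv)_k\leq0$. Since $K$ is positive definite, $v=0$. Then \eqref{eq:key} holds for no $k$, so $J$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Appendix~\ref{app:formula}, $S$ satisfies the hypotheses of Proposition~\ref{prop:sign}. In particular $S+\Sigma_E$ is positive definite, so its inverse $\Omega$ exists and has $\Omega_{jj}>0$, and \eqref{eq:system} gives \eqref{eq:bias}. Apply the proposition to the $j$th column $x=\Omega e_j$, for which $y=e_j$:
\[
\Omega_{kj}>0\quad\Longrightarrow\quad 0\leq a_k\Omega_{kj}<(e_j)_k.
\]
For $k=j$ this gives $a_j\Omega_{jj}<1$. For $k\neq j$ the conclusion is impossible, so $\Omega_{kj}\leq0$.
\end{proof}

\end{document}
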